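\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\swapnumbers
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\I}{\mathrm I}
\newcommand{\cE}{\mathcal E}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\CD}{{}_0^C\mathrm D_t^{\alpha}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Controllability of nonlinear fractional dispersive systems:\\
a counterexample, and a short proof under a growth condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Joli\'c, Konjik and Mitrovi\'c state that the Caputo system $\CD y=-Af(y)y+Bu$ can be steered between any two states in any time, provided that $A$ is symmetric positive semidefinite, $f$ is continuous and positive, $f(y)y$ is of class $C^1$, and Kalman's rank condition holds. We show that this is false as stated. We then prove it under one additional hypothesis: $f(y)y$ is unbounded on every half-line parallel to the last proper subspace of the Kalman chain. The hypothesis holds, for instance, when $\inf f>0$. It is necessary when $f$ is radial or the state space is two-dimensional. The proof is short and uses no linear control theory.

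\vskip5pt\noindent
{\bf MSC (2010):} Primary: 26A33; Secondary: 34H05, 93B05
\end{abstract}

\section{Introduction}

Fractional derivatives are a standard way of building memory into an evolution equation. For linear systems with constant coefficients, memory does not change the answer to the basic question of control theory: every state can be reached exactly when Kalman's rank condition holds \cite{Matignon}. It is natural to ask for which nonlinear systems this condition remains sufficient.

Motivated by populations which disperse to avoid crowding, Joli\'c, Konjik and Mitrovi\'c \cite{JKM} studied the system
\begin{align}
\CD y(t)&=-Af(y(t))y(t)+Bu(t),\quad t\in[0,T],\label{sys}\\
y(0)&=y_0.\label{init}
\end{align}
Here $0<\al<1$, the state $y$ and the control $u$ take values in $\R^d$ and $\R^N$, the matrices $A$ and $B$ are constant, and the scalar function $f$ measures the strength of dispersion. We write $F(y)=f(y)y$. Their main theorem \cite[Th.\ 4.3]{JKM} assumes that $A$ is symmetric positive semidefinite, that $A$ and $B$ satisfy Kalman's condition, that $f$ is continuous and positive, and that $F\in C^1$. It asserts that for all $T>0$ and $y_0,y_T\in\R^d$ some $u\in L^2([0,T];\R^N)$ gives
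\begin{equation}\label{final}
y(T)=y_T.
\end{equation}
In this generality the assertion is false.

\begin{ex}\label{ex}
All the above assumptions are satisfied by
\[
A=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
B=\begin{pmatrix}0\\1\end{pmatrix},\qquad
f(y)=\frac1{1+|y|^2}.
\]
The first equation of \eqref{sys} reads $\CD y_1=-(y_1+y_2)/(1+|y|^2)$. Its right-hand side has modulus less than $1$. Hence, whatever the control,
\[
|y_1(T)-y_1(0)|\le\frac1{\Gamma(\al)}\int_0^T(T-\tau)^{\al-1}\,d\tau=\frac{T^\al}{\Gamma(1+\al)}.
\]
\end{ex}

Our aim is to add a hypothesis which removes this obstruction, and to give a simple proof of the corrected statement (Theorem \ref{main}). The hypothesis, (a4) below, requires $F$ to be unbounded on certain half-lines. It holds whenever $|y|f(y)\to\infty$ as $|y|\to\infty$, and it puts no upper bound on $f$. If $f$ is radial or $d=2$, it is also necessary (Theorem \ref{nec}). We do not claim necessity in the remaining cases.

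The idea is to enlarge the space of controls. A control with values in a subspace $V$ can displace the state from $x$ to $x+sb$, for $b\in V$. Suppose that it does so during a fraction $\lambda=1/(sf(x+sb))$ of the time. Then
\begin{equation}\label{key}
\lambda F(x+sb)=b+\frac xs .
\end{equation}
If $s$ is large and $\lambda$ is small, the average of $F$ is thus close to $F(x)+b$, and the system behaves as if it had the additional control $-Ab$. By Kalman's condition, finitely many passages from $V$ to $V+AV$ lead from the range of $B$ to $\R^d$, where the control problem is trivial. Brouwer's theorem removes the error.

This scheme is borrowed from geometric control theory. Enlargement of control systems goes back to Jurdjevic and Kupka \cite{JK}. We follow the extension and convexification method of Agrachev and Sarychev \cite{AS}, in the form given by Shirikyan \cite{Sh}, who combines uniform approximate controllability with Brouwer's theorem. Lemma \ref{switch} is a version of the classical chattering lemma \cite{Gam}; for relaxation of fractional systems see \cite{DN,LF}. What we add is the use of \eqref{key}, and the verification that the scheme works for \eqref{sys}. We prove every step, relying only on the contraction principle, the Weierstrass approximation theorem, partitions of unity and Brouwer's theorem.

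The approach of \cite{JKM}, adapted from \cite{DKMN}, is to freeze the coefficient $f(y)$ and apply the Leray--Schauder theorem. It requires Peano--Baker series, Mittag-Leffler estimates, a weighted Gramian, an adjoint system and a separate solvability theorem. None of these is needed here, nor is the symmetry or the sign of $A$. As in \cite{JKM}, we only ask that the target be reached at time $T$. For the impossibility of staying at rest afterwards without control, see \cite{LZ}.

Section 2 fixes the notation and contains two standard lemmas. In Section 3 we compare controls in $V$ with controls in $V+AV$. Section 4 gives the main theorem and discusses the necessity of its hypothesis. The Appendix contains two computations which are not used in the proof of the main theorem.

\section{Preliminaries}

From now on $A\in\R^{d\times d}$ and $B\in\R^{d\times N}$ are arbitrary, $f:\R^d\to[0,\infty)$ is continuous, and $F(y)=f(y)y$ is locally Lipschitz. The Riemann--Liouville integral and the Caputo derivative of order $\al$ are
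\[
\I h(t)=\frac1{\Gamma(\al)}\int_0^t(t-\tau)^{\al-1}h(\tau)\,d\tau,\qquad
\CD y(t)=\frac1{\Gamma(1-\al)}\int_0^t(t-\tau)^{-\al}y'(\tau)\,d\tau .
\]
As usual, we work with the integral form of the system.

\begin{defn}
A solution of \eqref{sys}, \eqref{init} is a function $y\in C([0,T];\R^d)$ such that $y(0)=y_0$ and, almost everywhere on $[0,T]$,
\[
\cE y:=y+\I AF(y)=y_0+\I Bu .
\]
\end{defn}

For absolutely continuous $y$ this is equivalent to \eqref{sys}, \eqref{init}. The solutions that we construct can be taken absolutely continuous (Remark \ref{ac}).

We shall treat all targets near $y_T$ simultaneously. Fix $T>0$ and $y_0,y_T\in\R^d$, and put
\[
P=\{p\in\R^d:|p-y_T|\le1\},\qquad Q=P\times[0,T],\qquad \BB_R=\{x\in\R^d:|x|\le R\}.
\]
For a subspace $V\subset\R^d$ let $X(V)=C(Q;V)$, with the maximum norm $\|\cdot\|$, and let $X=X(\R^d)$. The operator $\I$ acts in the variable $t$. It maps $X(V)$ into itself, and $\|\I h\|\le c_\al\|h\|$, where $c_\al=T^\al/\Gamma(1+\al)$.

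\begin{lem}\label{dense}
Every $z\in X(V)$ which vanishes for $t=0$ is a uniform limit of functions $\I v$ with $v\in X(V)$.
\end{lem}

\begin{proof}
Approximate $z$ by a $V$-valued polynomial in $(p,t)$ and subtract its value at $t=0$. The result contains only powers $t^k$ with $k\ge1$, and each of them is a constant multiple of $\I(t^{k-\al})$.
\end{proof}

The next lemma says that solutions persist under small perturbations of the equation. Its proof uses Bielecki's weighted norms. Note that $\delta$ does not depend on the Lipschitz constant of $r$.

\begin{lem}\label{stab}
For all $R>0$ and $\eps\in(0,1]$ there is $\delta=\delta(R,\eps)>0$ with the following property. Let $y,\phi\in X$ satisfy $\|y\|\le R$ and $\|\phi-\cE y\|\le\delta$. Let $r:Q\times\BB_{R+1}\to\R^d$ be continuous and uniformly Lipschitz in its second variable, with $|r|\le\delta$. Then there is $x\in X$ such that
\[
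\|x-y\|\le\eps\qquad\text{and}\qquad \cE x+\I A\,r(\cdot,x)=\phi .
\]
Moreover, $\cE$ is injective on $X$.
\end{lem}

\begin{proof}
For $\kappa>0$ put $\|h\|_\kappa=\max_Q e^{-\kappa t}|h(p,t)|$. Since $\I(e^{\kappa t})\le\kappa^{-\al}e^{\kappa t}$, we have $\|\I h\|_\kappa\le\kappa^{-\al}\|h\|_\kappa$. Let $\pi$ be the nearest point projection onto $\BB_{R+1}$. The map
\[
x\mapsto\phi-\I A\big(F(\pi x)+r(\cdot,\pi x)\big)
\]
is a contraction of $X$ for large $\kappa$. Its fixed point $x$ satisfies
\[
x-y=(\phi-\cE y)-\I A\,r(\cdot,\pi x)-\I A\big(F(\pi x)-F(\pi y)\big).
\]
Now choose $\kappa$ anew, by $\kappa^\al=2L$, where $L>0$ is a Lipschitz constant of $AF\circ\pi$. This value does not depend on $y$, $\phi$ or $r$. We get $\|x-y\|_\kappa\le(1+c_\al\|A\|)\delta+\frac12\|x-y\|_\kappa$, and hence
\[
\|x-y\|\le2e^{\kappa T}(1+c_\al\|A\|)\,\delta .
\]
Take $\delta$ for which the right-hand side equals $\eps$. Then $\pi x=x$, so $x$ solves the required equation. Finally, if $\cE x=\cE y$ and $\|x\|,\|y\|\le R$, the same estimate gives $\|x-y\|_\kappa\le\frac12\|x-y\|_\kappa$, so $x=y$.
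\end{proof}

\section{Extended control problem}

In this section the term $Bu$ is replaced by a control with values in an arbitrary subspace.

\begin{defn}\label{defsteer}
Let $V$ be a subspace of $\R^d$.
\begin{itemize}
\item[(i)] $V$ is \emph{steering} if there are $y\in X$ and $v\in X(V)$ such that
\begin{equation}\label{steer}
\cE y=y_0+\I v\qquad\text{and}\qquad\max_{p\in P}|y(p,T)-p|<1 .
\end{equation}
\item[(ii)] $F$ is \emph{unbounded along} $V$ if $\sup_{s>0}|F(x+sb)|=\infty$ for all $x\in\R^d$ and $b\in V\setminus\{0\}$.
\end{itemize}
\end{defn}

\subsection{Convex combinations and fast switching}

The following lemma is the only step in the proof of the main theorem which uses the form $F(y)=f(y)y$.

\begin{lem}\label{convex}
Let $F$ be unbounded along $V$, let $w\in X(V)$, and let $R,\delta>0$. There are $\zeta_1,\dots,\zeta_m\in V$ and Lipschitz functions $\rho_1,\dots,\rho_m:Q\times\BB_R\to[0,1]$ with sum $1$, such that
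\begin{equation}\label{r}
r(q,x):=\sum_{i=1}^m\rho_i(q,x)F(x+\zeta_i)-F(x)-w(q)
\end{equation}
satisfies $|r|\le\delta$ on $Q\times\BB_R$.
\end{lem}

\begin{proof}
For each point $(q,x)$ there are $\lambda\in[0,1]$ and $\zeta\in V$ with
\begin{equation}\label{point}
\big|\lambda F(x+\zeta)+(1-\lambda)F(x)-F(x)-w(q)\big|<\delta .
\end{equation}
Indeed, let $b=w(q)$. If $b=0$, take $\lambda=0$. Otherwise $|F(x+sb)|\to\infty$ along some sequence $s\to\infty$. Along this sequence $\lambda=1/(sf(x+sb))\to0$. By \eqref{key}, the left-hand side of \eqref{point} with $\zeta=sb$ equals $|x/s-\lambda F(x)|$, which tends to $0$.

With $\lambda$ and $\zeta$ fixed, \eqref{point} remains true in a neighbourhood of $(q,x)$. Cover $Q\times\BB_R$ by finitely many such neighbourhoods, with data $(\lambda_j,\zeta_j)$, and take a subordinate Lipschitz partition of unity $(\psi_j)$. It suffices to give the weight $\psi_j\lambda_j$ to the vector $\zeta_j$, and the weight $1-\sum_j\psi_j\lambda_j$ to the vector $0$.
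\end{proof}

Such convex combinations can be imitated by switching rapidly between the vectors $\zeta_i$.

\begin{lem}\label{switch}
Let $x\in X$ and $\zeta_1,\dots,\zeta_m\in V$, and let $\theta_1,\dots,\theta_m\in C(Q;[0,1])$ have sum $1$. There is a bounded sequence $z_n\in X(V)$, vanishing for $t=0$ and $t=T$, such that
\[
h_n:=F(x+z_n)-\sum_{i=1}^m\theta_iF(x+\zeta_i)\qquad\text{satisfies}\qquad\|\I h_n\|\to0 .
\]
\end{lem}

\begin{proof}
Put $t_j=jT/n$. For $p\in P$ and $0\le j<n$, cut $[t_j,t_{j+1}]$ into consecutive intervals $[a_{ij}(p),b_{ij}(p)]$ of lengths $\theta_i(p,t_j)T/n$, $i=1,\dots,m$. Define
\[
z_n(p,t)=\sum_{i,j}\Big(\min\big\{1,\ n^2(t-a_{ij}(p)),\ n^2(b_{ij}(p)-t)\big\}\Big)_+\,\zeta_i .
\]
This function is continuous and vanishes at every $t_j$. At each point at most one term is nonzero. Hence $\|z_n\|\le\max_i|\zeta_i|$, and $\|h_n\|\le M$ with $M$ independent of $n$.

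On $[a_{ij}(p),b_{ij}(p)]$ we have $z_n=\zeta_i$ outside a set of length at most $2/n^2$. By uniform continuity, the integrals over $[t_j,t_{j+1}]$ of $F(x+z_n)$ and of $\sum_i\theta_iF(x+\zeta_i)$ are therefore both equal to
\[
\frac Tn\sum_{i=1}^m\theta_i(p,t_j)F\big(x(p,t_j)+\zeta_i\big)+o(1/n),
\]
uniformly in $p$ and $j$. An incomplete interval contributes at most $MT/n$ to the integral of $h_n$. Summing over $j$, we obtain
\[
\eta_n:=\max_{(p,t)\in Q}\Big|\int_0^th_n(p,\tau)\,d\tau\Big|\to0 .
\]
Given $\sigma>0$, split the integral defining $\I h_n$ at $\tau=(t-\sigma)_+$. Integrating by parts on the first piece, and using $|h_n|\le M$ on the second, gives
\[
\Gamma(\al)\|\I h_n\|\le2\sigma^{\al-1}\eta_n+M\sigma^\al/\al .
\]
Let $n\to\infty$, and then $\sigma\to0$.
\end{proof}

\subsection{Reduction of the control space}

\begin{prop}\label{reduce}
If $F$ is unbounded along $V$ and $V+AV$ is steering, then $V$ is steering.
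\end{prop}

\begin{proof}
Let $y\in X$ and $v\in X(V+AV)$ satisfy \eqref{steer}. Choose $R>\|y\|$, and $\eps>0$ such that $\max_P|y(p,T)-p|+2\eps<1$. Using a linear right inverse of the map $V\times V\to V+AV$, $(a,b)\mapsto a-Ab$, write
\[
v=\bar v-Aw,\qquad \bar v,w\in X(V).
\]

Apply Lemma \ref{convex} to $w$, with radius $R+1$ and $\delta=\delta(R,\eps)$. Then apply Lemma \ref{stab} with $r$ given by \eqref{r} and $\phi=\cE y=y_0+\I\bar v-\I Aw$. The terms $\I Aw$ cancel. We obtain $x\in X$ with $\|x-y\|\le\eps$ and
\begin{equation}\label{relaxed}
x+\I A\sum_{i=1}^m\theta_iF(x+\zeta_i)=y_0+\I\bar v,\qquad\text{where }\theta_i(q)=\rho_i(q,x(q)).
\end{equation}

Take $z_n$ and $h_n$ from Lemma \ref{switch}. By Lemma \ref{dense} there are $v_n\in X(V)$ with $\|z_n-\I v_n\|\to0$. From \eqref{relaxed},
\[
\cE(x+z_n)-\big(y_0+\I(\bar v+v_n)\big)=z_n-\I v_n+A\,\I h_n\to0\quad\text{in }X .
\]
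The sequence $x+z_n$ is bounded. Hence, for large $n$, Lemma \ref{stab} with $r=0$ gives $\tilde y\in X$ such that
\[
\cE\tilde y=y_0+\I(\bar v+v_n)\qquad\text{and}\qquad\|\tilde y-x-z_n\|\le\eps .
\]
Since $z_n(p,T)=0$, we have $|\tilde y(p,T)-y(p,T)|\le2\eps$ on $P$. Thus $\tilde y$ and $\bar v+v_n\in X(V)$ satisfy \eqref{steer}.
\end{proof}

\section{The main result}

Consider the Kalman chain
\[
V_0=\{0\},\qquad V_k=\operatorname{range}\,[B|AB|\cdots|A^{k-1}B],\quad k\ge1 .
\]
It is increasing, and $V_{k+1}=V_k+AV_k$ for $k\ge1$. Our assumptions are:
\begin{itemize}
\item[(a1)] $A\in\R^{d\times d}$ and $B\in\R^{d\times N}$;
\item[(a2)] Kalman's condition $V_d=\R^d$ holds;
\item[(a3)] $f:\R^d\to[0,\infty)$ is continuous and $F(y)=f(y)y$ is locally Lipschitz;
\item[(a4)] $F$ is unbounded along $V_{\nu-1}$, where $\nu$ is the least index with $V_\nu=\R^d$.
\end{itemize}
Conditions (a1)--(a3) follow from those with the same names in \cite{JKM}, and (a4) is the additional one. It is void if $\operatorname{rank}B=d$. It holds if $|y|f(y)\to\infty$ as $|y|\to\infty$, and in particular if $\inf f>0$.

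\begin{thm}\label{main}
Under {\rm(a1)--(a4)}, for all $T>0$ and $y_0,y_T\in\R^d$ there is a control $u\in C([0,T];\R^N)$ for which \eqref{sys}, \eqref{init} has a unique solution, and this solution satisfies $y(T)=y_T$.
\end{thm}

\begin{proof}
The space $V_\nu=\R^d$ is steering: take
\[
y(p,t)=y_0+(t/T)^\al(p-y_0),\qquad v=c_\al^{-1}(p-y_0)+AF(y).
\]
By Proposition \ref{reduce} and downward induction, $V_1=\operatorname{range}B$ is steering. Let now $y\in X$ and $v\in X(V_1)$ satisfy \eqref{steer}. The continuous map
\[
p\mapsto y_T+p-y(p,T)
\]
sends the ball $P$ into itself. By Brouwer's theorem it has a fixed point $p^*$, and then $y(p^*,T)=y_T$. Using a linear right inverse of $B:\R^N\to V_1$, write $v(p^*,\cdot)=Bu$ with $u$ continuous. Then $y(p^*,\cdot)$ solves \eqref{sys}--\eqref{final}. The solution is unique because $\cE$ is injective.
\end{proof}

\begin{rem}\label{ac}
The inequality in \eqref{steer} is strict. By Lemma \ref{stab} we may therefore replace $v$ by a nearby $V_1$-valued polynomial before applying Brouwer's theorem. So $u$ can be chosen to be a polynomial. The solution is then absolutely continuous (see the Appendix), and it satisfies \eqref{sys} in differential form.
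\end{rem}

In two natural cases, (a4) is exactly the missing hypothesis.

\begin{thm}\label{nec}
Assume {\rm(a1)--(a3)}, and let $T>0$. Suppose that $f(y)$ depends only on $|y|$, or that $d=2$. Then \eqref{sys}--\eqref{final} is solvable with $u\in L^2([0,T];\R^N)$ for all $y_0,y_T\in\R^d$ if and only if {\rm(a4)} holds.
\end{thm}

\begin{proof}
($\Leftarrow$) This is Theorem \ref{main}.

($\Rightarrow$) Suppose that (a4) fails, so that $F$ is bounded on a half-line $\{x+sb:s\ge0\}$ with $0\ne b\in V_{\nu-1}$. Then $\nu\ge2$, and there is a vector $e\ne0$ orthogonal to the range of $B$. Put $g(y)=-\la e,AF(y)\ra$. Every solution satisfies
\begin{equation}\label{scalar}
\la e,y(t)-y_0\ra=\I(g\circ y)(t),\qquad t\in[0,T].
\end{equation}

If $f$ is radial, then $F$ is bounded on $\R^d$, since the half-line meets every large sphere centred at the origin. Hence $|\la e,y(T)-y_0\ra|\le c_\al\sup|g|$, and some targets cannot be reached.

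If $d=2$, then $V_1=\R b$ and $Ab\notin\R b$. We may thus normalize $e$ by $\la e,Ab\ra=-1$. The function
\[
g(x+sb)=f(x+sb)\big(s-\la e,Ax\ra\big)
\]
is bounded for $s\ge0$ and nonpositive for large negative $s$. So $g\le M$, for some $M>0$, on the line $x+\R b=\{y:\la e,y\ra=\la e,x\ra\}$. Choose $y_0$ and $y_T$ with
\[
\la e,y_T-y_0\ra>a:=\la e,x-y_0\ra>M\,\Gamma(1-\al)T^\al .
\]
In the Appendix we show that, if $h\in C([0,T];\R)$ and $0<a<\I h(T)$, then
\begin{equation}\label{cross}
\I h(t^*)=a\quad\text{and}\quad h(t^*)\ge\frac{a}{\Gamma(1-\al)T^\al}\qquad\text{for some }t^*\in(0,T].
\end{equation}
If a solution reached $y_T$, we could apply this to $h=g\circ y$. By \eqref{scalar}, the point $y(t^*)$ would lie on the above line and satisfy $g(y(t^*))>M$, a contradiction.
\end{proof}

\begin{rem}
Example \ref{ex} shows where the argument of \cite{JKM} breaks down. Lemma 4.2(iii) there concerns the Gramian $W_v$ of the system with frozen coefficient $f(v(t))$. It implies that $\|W_v^{-1}\|$ is bounded uniformly over all $v$ with $f(v)\le1$. In Example \ref{ex}, take $v$ constant and let $|v|\to\infty$. Then $f(v)\to0$, and $W_v$ tends to the singular matrix $\frac{T^\al}{\al\Gamma(\al)^2}BB^{\rm T}$.
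\end{rem}

\section*{Appendix}

{\bf Absolute continuity.} Let $y$ be a solution corresponding to a polynomial control $u$. Let $\pi$ be the projection onto a ball containing the range of $y$, and let $L$ be a Lipschitz constant of $AF\circ\pi$. As in the proof of Lemma \ref{stab}, $y$ is the uniform limit of the iterates
\[
x_0=y_0,\qquad x_{k+1}=y_0+\I\big(Bu-AF(\pi x_k)\big).
\]
If $h$ is absolutely continuous, then so is $\I h$, and $(\I h)'=h(0)t^{\al-1}/\Gamma(\al)+\I h'$. Hence all $x_k$ are absolutely continuous, and $|x_{k+1}'|\le Ct^{\al-1}+L\,\I|x_k'|$ with $C$ independent of $k$. By induction, for almost every $t\in(0,T]$,
\[
|x_k'(t)|\le C\,\Gamma(\al)\,t^{\al-1}\sum_{j=0}^\infty\frac{(Lt^\al)^j}{\Gamma(j\al+\al)}\le C't^{\al-1}.
\]
In the limit, $|y(t)-y(s)|\le C'\int_s^t\tau^{\al-1}\,d\tau$ for $s<t$, so $y$ is absolutely continuous.

\medskip\noindent
{\bf Proof of \eqref{cross}.} This is a form of the extremum principle for the Caputo derivative (cf.\ \cite{AlRefai}). Take polynomials $h_n$ converging uniformly to $h$, and put $\xi_n=\I h_n$. Then $\xi_n$ is absolutely continuous, it is smooth on $(0,T]$, and $\CD\xi_n=h_n$. For large $n$ there is a first time $t_n\in(0,T]$ with $\xi_n(t_n)=a$. Integration by parts gives
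\[
\Gamma(1-\al)h_n(t_n)=\int_0^{t_n}\frac{\xi_n'(\tau)}{(t_n-\tau)^{\al}}\,d\tau
=\frac a{t_n^\al}+\al\int_0^{t_n}\frac{a-\xi_n(\tau)}{(t_n-\tau)^{1+\al}}\,d\tau\ge\frac a{T^\al}.
\]
Since $\xi_n\to\I h$ uniformly, any limit point $t^*$ of $(t_n)$ satisfies \eqref{cross}.

\end{document}
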